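# BERRY-ESSEEN BOUNDS FOR A REGRESSION ESTIMATOR WITH NEGATIVELY ASSOCIATED INNOVATIONS: THE COVARIANCE THRESHOLD FOR THE RATE $n^{-1/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the weighted estimator of $g$ in the fixed design model $Y_{ni}=g(x_{ni})+\epsilon_{ni}$. The errors form a linear process with absolutely summable coefficients and identically distributed, negatively associated innovations. The weights and the coefficients may have either sign, and the sum of the squared weights is assumed to be at most a constant times the variance of the estimator. Suppose that the innovations have a moment of order $2+\delta$, $0<\delta\le1$, and that their covariance coefficient satisfies $u(q)=O(q^{-\theta})$ with $\theta>\delta/2$. We prove that the Berry-Esseen bound then has the same order as for independent errors. For $\delta=1$, with largest weight and variance of order $n^{-1}$, this order is $n^{-1/2}$. An example shows that it can fail for every $0<\theta\le1/2$. We also give a bound for arbitrary $u(q)$, which contains the theorem of Liang and Li.

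## 1. Introduction

Let observations be taken from the model
$$Y_{ni}=g(x_{ni})+\epsilon_{ni},\qquad i=1,\dots,n,\tag{1.1}$$
with an unknown function $g$ on a set $A$, nonrandom design points $x_{ni}$ and random errors $\epsilon_{ni}$. Given real weights $w_{ni}=w_{ni}(x)$, the value $g(x)$ is estimated by
$$g_n(x)=\sum_{i=1}^n w_{ni}Y_{ni},\qquad x\in A.\tag{1.2}$$

This estimator goes back to Georgiev [9]. Its asymptotic normality was proved by Roussas et al. [16] for strongly mixing errors, by Tran et al. [18] for linear time series, and by Liang and Jing [12] under negative association. We work with the following errors.

**(A1)** The vector $(\epsilon_{n1},\dots,\epsilon_{nn})$ is distributed as $(V_1,\dots,V_n)$, where $V_t=\sum_{j\in\mathbb Z}\psi_je_{t-j}$ and $\|\psi\|_1=\sum_j|\psi_j|<\infty$. The innovations $e_t$ are identically distributed, centered and negatively associated.

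Recall that random variables are *negatively associated* (NA) if any two coordinatewise nondecreasing functions of disjoint finite sets of them have nonpositive covariance, whenever it exists. See Alam and Saxena [1] and Joag-Dev and Proschan [11]. Dependence is measured by
$$u(q)=\sup_j\sum_{i:|i-j|\ge q}|\mathrm{Cov}(e_i,e_j)|.$$

Yang [21] gave rates of normal approximation for (1.2) with NA errors. Liang and Li [13] obtained a Berry-Esseen bound under (A1). For weights of order $n^{-1}$ it yields $O(n^{-1/4}(\log n)^{3/4})$, given a third moment, exponential decay of $u(q)$ and a tail condition on $\{\psi_j\}$. Ding et al. [6] obtained $O(n^{-1/6})$ for linearly negative quadrant dependent innovations.

More is known for unweighted sums. With third moments and exponential decay of $u(q)$, the rate $n^{-1/2}$ was reached up to logarithmic factors by Birkel [2] for positively associated sequences and by Pan [15] for NA sequences. Wang and Zhang [19] allow polynomial decay, but their rate is slower than $n^{-1/3}$. The last two results are summarized in [7]. Wiroonsri [20] used Stein's method to bound the Wasserstein distance for bounded NA variables. For stationary functions of independent variables, Jirak [10] recently obtained the optimal rate under a physical dependence condition with sharp exponent $1/2$. No such condition is part of (A1).

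In this paper we obtain the rate $O(n^{-1/2})$ in the setting of the corollaries of [13]. We need a third moment and $u(q)=O(q^{-\theta})$ for some $\theta>1/2$, and no tail condition on $\{\psi_j\}$. We show that $\theta=1/2$ is not enough. Lower moments and slower decay are also covered.

The proof applies Stein's method on nested dyadic blocks. Its new ingredient is Lemma 3.4, which bounds the covariance between a block and a function that vanishes unless the remaining sum lies in a short interval. Because of the signs, that sum is not monotone in the innovations. We therefore build a monotone majorant from all larger scales, and apply Newman's domination argument [14] to it. Bounding the Kolmogorov distance by a fraction of itself is in the spirit of Bolthausen [3]. A dyadic decomposition is combined with Stein's method, for the Wasserstein distance, in [10].

Section 2 states the results and Section 3 the preliminary lemmas. The theorems are proved in Section 4 and the lemmas in Section 5. The letters $C,c$ stand for positive constants that need not be the same at each occurrence. We write $t_+=\max(t,0)$, $t_-=\max(-t,0)$, and $\Phi$ for the standard normal distribution function.

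## 2. The main result

Fix $x\in A$, and put $\sigma_n^2=\mathrm{Var}(g_n(x))$ and $w_n=\max_i|w_{ni}|$. Our only condition on the weights is the following.

**(A2)** $\sigma_n^2>0$ and $\sum_{i=1}^nw_{ni}^2\le C\sigma_n^2$.

Set $\rho_n=w_n/\sigma_n$, $\ell(t)=t\log(3+1/t)$ with $\ell(0)=0$, and
$$\Delta_n=\sup_t\big|P\big(\sigma_n^{-1}\{g_n(x)-Eg_n(x)\}\le t\big)-\Phi(t)\big|.$$

**Theorem 2.1.** *Let* (A1) *and* (A2) *hold, and let $E|e_0|^{2+\delta}<\infty$ for some $0<\delta\le1$. There is a constant $C$ such that, for all positive integers $n$ and $q$,*
$$\Delta_n\le C\big\{\rho_n^{\delta}\min\big(q^{\delta/2},U(q)\big)+\ell(u(q))\big\},$$
*where $U(q)=1+\sum_{k=1}^qk^{\delta/2-1}(\log 3k)^{12}u(k)$.*

**Corollary 2.1.** *In addition to the assumptions of Theorem 2.1, let $u(q)=O(q^{-\theta})$.*

(a) *If $\theta>\delta/2$, then $\Delta_n=O(\rho_n^\delta)$.*

(b) *If $0<\theta\le\delta/2$ and $\rho_n\to0$, then $\Delta_n=O\big(\rho_n^{2\theta}|\log\rho_n|^{13}\big)$.*

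**Corollary 2.2.** *Let* (A1) *hold with $E|e_0|^3<\infty$ and $u(q)=O(q^{-\theta})$ for some $\theta>1/2$. Assume one of the following:*

(i) *$\sigma_n^2>0$, $\sum_i|w_{ni}|\le C$ and $w_n=O(\sigma_n^2)$;*

(ii) *$\{V_t\}$ is weakly stationary with a spectral density bounded away from zero, and $0<w_n\le C\sum_iw_{ni}^2$.*

*Then $\Delta_n=O(w_n^{1/2})$. In particular, $\Delta_n=O(n^{-1/2})$ when $w_n=O(n^{-1})$.*

**Theorem 2.2.** *Let $0<\theta\le1/2$. There are innovations as in* (A1)*, with all moments finite and $u(q)=O(q^{-\theta})$, for which the following holds. If $V_t=e_t$ and $w_{ni}=1/n$, then $c\le n\sigma_n^2\le C$ and, for large $n$,*
$$\Delta_n\ge\begin{cases}c\,n^{-\theta}(\log n)^{-2/3},&\theta<1/2,\\ c\,n^{-1/2}(\log n)^{1/3},&\theta=1/2.\end{cases}$$

**Remark 2.1.** (a) Theorem 2.1 of [13] assumes condition (i), which implies (A2) and $\rho_n=O(w_n^{1/2})$. Its bound involves block lengths $q\le cp$, and is at least of order $(pw_n)^{\min(\delta,1)/2}+u^{1/3}(q)$. It therefore follows from our Theorem 2.1, already with the entry $q^{\delta/2}$ in the minimum. Corollary 2.2 improves both corollaries of [13].

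(b) The order $n^{-1/2}$ is best possible even for independent Bernoulli errors. By Theorem 2.2, the condition $\theta>1/2$ in Corollary 2.2 cannot be relaxed to $\theta\ge1/2$, and the power of $\rho_n$ in Corollary 2.1(b) cannot be increased. We do not determine the exact logarithmic factors. In particular, we do not decide whether Corollary 2.1(a) holds at $\theta=\delta/2$ when $\delta<1$.

(c) Kernel weights with bandwidth $h_n$ typically satisfy $w_n\le C/(nh_n)$ and $\sum_iw_{ni}^2\ge c/(nh_n)$. In that case, and under the conditions on the errors in Corollary 2.2(ii), the rate is $O((nh_n)^{-1/2})$. The kernel may change sign.

## 3. Some preliminary lemmas

Theorem 2.1 will follow from a bound for signed sums. In this section and in Section 5 we assume:

**(B)** $X_i$, $i\in\mathbb Z$, are centered NA variables, all but finitely many of which vanish. The sum $W=\sum_is_iX_i$, with $s_i\in\{-1,1\}$, has variance one. The numbers $a_i=(E|X_i|^{2+\delta})^{1/(2+\delta)}$ satisfy $a_i\le\rho$ and $\sum_ia_i^2\le A_0$.

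In these two sections, constants depend only on $\delta\in(0,1]$ and $A_0$. Put $\Delta=\sup_t|P(W\le t)-\Phi(t)|$ and $c_{ik}=|\mathrm{Cov}(X_i,X_k)|$. For disjoint index sets $B,B'$, let $B^\pm=\{i\in B:s_i=\pm1\}$ and
$$S_B=\sum_{i\in B}X_i,\qquad W_B=\sum_{i\in B}s_iX_i,\qquad W^B=W-W_B,$$
$$M_B=|S_{B^+}|+|S_{B^-}|,\qquad v_B=\sum_{i\in B}a_i^2,\qquad c(B,B')=\sum_{i\in B,\,k\in B'}c_{ik}.$$
Then $M_B=\max(|S_B|,|W_B|)$, $ES_B^2\le v_B$ and $EM_B^2\le2v_B$.

A function of $X_B=(X_i)_{i\in B}$ is called *$L$-Lipschitz* if it is $L$-Lipschitz in each coordinate. Properties of such functions are understood to hold for all real values of the coordinates. We use the truncation $T_a(t)=\max(-a,\min(t,a))$ and the cutoff $\chi(t)=\min(1,(2-|t|)_+)$.

*Scales.* Let $\kappa_j=\rho j^22^{j/2}$. For $j\ge6$,
$$\sqrt2\,\kappa_j\le\kappa_{j+1}<2\kappa_j,\qquad\sum_{r=1}^j\kappa_r\le\tfrac72\kappa_j.\tag{3.1}$$
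Let $j_*\ge7$ be an integer, to be chosen in terms of $\delta$ and $A_0$. The lemmas concern the case
$$\Delta\ge2\kappa_{j_*}.\tag{3.2}$$
Let $j_0\ge j_*$ be the largest integer with $2\kappa_{j_0}\le\Delta$, and let $J$ be the smallest positive integer with $\kappa_J\ge1$. Then
$$2\kappa_{j_0}\le\Delta<4\kappa_{j_0},\qquad1\le\kappa_J<2,\qquad1\le J-j_0\le C\log(3+1/\Delta),\tag{3.3}$$
and for every real $y$,
$$P(|W-y|\le t)\le t+2\Delta\le9t\qquad(t\ge\kappa_{j_0}).\tag{3.4}$$

*Blocks.* Fix an integer $k_0$. The blocks of level $j$ are the integer intervals $k_0+[m2^j,(m+1)2^j)$. We restrict the index set to a finite union of blocks of level $J$ that carries all nonzero $X_i$, and take complements in this set. Let $\mathcal P_j$ be its partition into blocks of level $j$.

For $I\in\mathcal P_j$ and $j\le r\le J$, let $I_r$ be the block of level $r$ containing $I$. For $r>j$ put $K_r=I_r\setminus I_{r-1}$. If $H$ is one half of a block $I$, the other half is denoted by $\bar H$, and we put $m_I=M_H+M_{\bar H}\ge M_I$. Note that
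$$v_I\le2^j\rho^2=j^{-4}\kappa_j^2\qquad(I\in\mathcal P_j).\tag{3.5}$$
Let $r^*=r+\lceil18\log_2r\rceil$, so that $r^9\kappa_r\le\kappa_{r^*}\le Cr^9\kappa_r$. The covariances enter through
$$\Gamma_r=\sum_{H\in\mathcal P_{r-1}}c(H,\bar H)\quad(r\le J),\qquad\Gamma_{J+1}=\sum_{I\in\mathcal P_J}c(I,I^c),$$
$$\Gamma=\sum_{r=j_0+1}^{J+1}(r-j_0)\min(1,\kappa_{r^*})\,\Gamma_r .$$

*Localization.* Fix a real $y$. For $I\in\mathcal P_j$, $j_0\le j\le J$, define two functions of $X_{I^c}$ with values in $[0,1]$:
$$\Pi_I=\prod_{r=j+1}^J\chi(M_{K_r}/\kappa_r),\qquad\Psi_I=\chi\Big(\frac{W^I-y}{11\kappa_j}\Big)\Pi_I .$$
By (3.1), for $j\le r\le J$,
$$\Pi_I\le\Pi_{I_r},\qquad\text{and}\qquad|W^{I_r}-W^I|\le7\kappa_r\ \text{ whenever }\Pi_I>0.\tag{3.6}$$
Let $\mathcal F_I$ be the class of $1$-Lipschitz functions $F$ of $X_{I^c}$ such that $|F|\le\kappa_j$, and $F=0$ when $|W^I-y|>22\kappa_j$. Put
$$\lambda_I=\sup_{\xi,F}|\mathrm{Cov}(\xi,F\Pi_I)|,\qquad\Lambda_j=\sum_{I\in\mathcal P_j}\lambda_I,\qquad\Lambda=\sum_{j=j_0}^J\Lambda_j,$$
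where $\xi$ runs over the $1$-Lipschitz functions of $X_I$ and $F$ over $\mathcal F_I$. Large block sums are accounted for by
$$\mathcal T_j=\kappa_j\sum_{I\in\mathcal P_j}E\big[m_I\mathbf 1\{m_I>\kappa_j/2,\ |W^I-y|\le3m_I\}\Pi_I\big].$$

*The decomposition.* Let $\zeta$ be uniform on $[-1,1]$ and independent of the $X_i$. Put
$$f(t)=E(t+\kappa_{j_0}\zeta-y)_+,\qquad p_j(t)=P(t+\kappa_j\zeta>y).$$
Thus $f'=p_{j_0}$, and $p_j$ is $(2\kappa_j)^{-1}$-Lipschitz. For $I\in\mathcal P_j$, $j_0\le j\le J$, let $z_I=T_{\kappa_j}(W_I)$, $\gamma_I=E(z_IW_I)\in[0,2v_I]$, and
$$R_I=f(W)-f(W^I)-W_Ip_j(W^I),\qquad\tilde R_I=p_j(W^I)-f'(W),$$
$$D_I=z_IR_I+\gamma_I\tilde R_I,\qquad\mathcal D_j=\sum_{I\in\mathcal P_j}E(D_I\Pi_I).$$

The constants in the following lemmas do not depend on $j_*$, $k_0$ or $y$.

**Lemma 3.1.** $\Delta\le4\sup_y|E[Wf(W)]-Ef'(W)|$.

**Lemma 3.2.** *For $j_0\le j\le J$ and $t\ge\kappa_j/4$,*
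$$\sum_{I\in\mathcal P_j}P(m_I>t)\le N(t):=\sum_iP(|X_i|>\delta t/16)+C\rho^2t^{-4}\le C\rho^\delta t^{-2-\delta},$$
*and hence*
$$\sum_{I\in\mathcal P_j}E(m_I-t)_+\le\tau(t):=\int_t^\infty N(s)\,ds\le C\rho^\delta t^{-1-\delta}.$$
*Moreover, the numbers $\tau_j=\tau(\kappa_j/4)$ satisfy $\sum_{j=j_0}^J\kappa_j^2\tau_j\le C\rho^\delta$.*

**Lemma 3.3.** *Let $I\in\mathcal P_j$, $j_0\le j\le J$, and $F\in\mathcal F_I$. If $\xi$ is an $L$-Lipschitz function of $X_I$ with $|E\xi|\le L\kappa_j$, then*
$$|E(\xi F\Pi_I)|\le C\kappa_j^2|E\xi|+CL\lambda_I,\qquad|E(\xi\Psi_I)|\le C\kappa_j|E\xi|+CL\lambda_I/\kappa_j .$$

**Lemma 3.4.** *If $j_*$ is large enough in terms of $\delta$ and $A_0$, then $\Lambda\le C(\rho^\delta+\Gamma)$.*

**Lemma 3.5.** $\sum_{j=j_0}^J\mathcal T_j\le C(\rho^\delta+\Lambda)$.

**Lemma 3.6.** *We have*
$$|E[Wf(W)]-Ef'(W)-\mathcal D_J|\le C(\rho^\delta+\Gamma_{J+1}),\tag{3.7}$$
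$$|\mathcal D_j-\mathcal D_{j-1}|\le C(\kappa_j\Gamma_j+\kappa_j^2\tau_j+\mathcal T_j+\Lambda_{j-1}+\Lambda_j)\qquad(j_0<j\le J),\tag{3.8}$$
$$|\mathcal D_{j_0}|\le C(j_0^{-2\delta}\Delta+\mathcal T_{j_0}+\Lambda_{j_0}).\tag{3.9}$$

## 4. Proofs of Theorems 2.1 and 2.2

*Proof of Theorem 2.1.* Let $h(d)=d^{\delta/2}(\log3d)^{12}$. We first show that under (B), for every $q\ge1$,
$$\Delta\le C\rho^\delta\Big(1+\sum_{0<|i-k|<q}c_{ik}h(|i-k|)\Big)+C\ell(\bar u),\qquad\bar u=\sum_{|i-k|\ge q}c_{ik},\tag{4.1}$$
with $C$ depending only on $\delta$ and $A_0$.

Suppose that (3.2) holds. Add (3.7)–(3.9), and note that $\sum_{j_0<j\le J}\kappa_j\Gamma_j+\Gamma_{J+1}\le2\Gamma$. Lemmas 3.1, 3.2, 3.4 and 3.5 give
$$\Delta\le C(\rho^\delta+\Gamma)+Cj_*^{-2\delta}\Delta .$$
Fix $j_*$ so large that Lemma 3.4 applies and $Cj_*^{-2\delta}\le1/2$. If (3.2) fails for this $j_*$, then $\Delta\le\min(1,C\rho)\le C\rho^\delta$, and (4.1) holds. Otherwise,
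$$\Delta\le C(\rho^\delta+\Gamma)\quad\text{for every }k_0.\tag{4.2}$$

We average (4.2) over $k_0\in\{0,\dots,2^J-1\}$, on which $j_0$ and $J$ do not depend. For $i\ne k$, let $r(i,k)$ be the lowest level at which $i$ and $k$ lie in the same block, and put $r(i,k)=J+1$ if there is no such level up to $J$. Then $\Gamma_r$ is the sum of $c_{ik}$ over the ordered pairs with $r(i,k)=r$. By (3.3), the coefficient of $\Gamma_r$ in $\Gamma$ is at most
$$\min(r\kappa_{r^*}^\delta,\ J+1-j_0)\le C\min\big\{\rho^\delta r^{12}2^{r\delta/2},\ \log(3+1/\Delta)\big\}.$$
If $|i-k|=d$, the proportion of shifts with $r(i,k)\ge r$ is at most $\min(1,d2^{1-r})$, and
$$\sum_{r\ge1}r^{12}2^{r\delta/2}\min(1,d2^{1-r})\le Ch(d).$$
Hence the average of $\Gamma$ is at most
$$C\rho^\delta\sum_{0<|i-k|<q}c_{ik}h(|i-k|)+C\bar u\log(3+1/\Delta).$$
If $\Delta>\bar u$, the last term is at most $C\ell(\bar u)$. If $\Delta\le\bar u$, then $\Delta\le\ell(\bar u)$. This proves (4.1).

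Now return to the model. The variable $g_n(x)-Eg_n(x)$ is distributed as $\sum_lt_le_l$, where $t_l=\sum_iw_{ni}\psi_{i-l}$. We have $\sum_l|t_l|<\infty$ and $|t_l|\le\|\psi\|_1w_n$. Young's inequality and (A2) give
$$\sum_lt_l^2\le\|\psi\|_1^2\sum_iw_{ni}^2\le C\sigma_n^2.$$
Let $\sigma_{n,L}^2$ be the variance of $\sum_{|l|\le L}t_le_l$. It tends to $\sigma_n^2$ as $L\to\infty$. For large $L$ put
$$b_l=|t_l|\mathbf 1\{|l|\le L\}/\sigma_{n,L},\qquad X_l=b_le_l,$$
and choose $s_l$ with $t_l=s_l|t_l|$. Then (B) holds with $\rho=C\rho_n$ and $A_0=C$, uniformly in $n$ and in large $L$.

Since $2b_ib_k\le b_i^2+b_k^2$ and $h(d)\le C\sum_{m\le d}m^{\delta/2-1}(\log3m)^{12}$, we have
$$\sum_{0<|i-k|<q}c_{ik}h(|i-k|)\le CU(q),\qquad\bar u\le Cu(q).$$
The function $\ell$ is increasing, and $\ell(Ct)\le C\ell(t)$ for $C\ge1$. So (4.1) gives $\Delta\le C\{\rho_n^\delta U(q)+\ell(u(q))\}$.

For the other entry of the minimum, let $B_m=[mq,(m+1)q)$, $X'_{2m}=S_{B_m^+}$ and $X'_{2m+1}=S_{B_m^-}$. These variables are NA, and $W=\sum_i(-1)^iX_i'$. By Lemma 5.2 they satisfy (B) with $\rho=C\rho_nq^{1/2}$ and $A_0=C$. Apply (4.1) to them, with $4$ in place of $q$. The pairs at distance less than $4$ contribute at most $C\sum_i\mathrm{Var}X_i'\le C$ to the first sum. The other pairs involve original indices at distance at least $q$. Therefore $\Delta\le C\{\rho_n^\delta q^{\delta/2}+\ell(u(q))\}$.

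Both bounds are uniform in $L$. Since $\Phi$ is continuous, they pass to the limit in distribution as $L\to\infty$. $\square$

*Proof of Corollary 2.1.* Note that $u(1)\le u(q)+2qEe_0^2<\infty$. In case (a), $U(q)$ is bounded, and we let $q\to\infty$. In case (b), $U(q)\le Cq^{\delta/2-\theta}(\log3q)^{13}$, and we take $q=\lceil\rho_n^{-2}\rceil$. $\square$

*Proof of Corollary 2.2.* Under (i), $\sum_iw_{ni}^2\le Cw_n\le C\sigma_n^2$. Under (ii), Parseval's identity gives $\sigma_n^2\ge c\sum_iw_{ni}^2\ge cw_n$. In both cases (A2) holds and $\rho_n\le Cw_n^{1/2}$. Apply Corollary 2.1(a) with $\delta=1$. $\square$

*Proof of Theorem 2.2.* We superpose small third cumulants at all dyadic scales. Jirak [10, Section 3] uses this mechanism with a different construction. Here it has to be made compatible with negative association.

Let $\eta_\alpha$ have density proportional to $\exp(-t^2/2-\alpha t_-^2)$, and put $\Theta(\alpha,t)=\log E\exp\{\mathrm it(\eta_\alpha-E\eta_\alpha)\}$. This function is smooth near $(0,0)$, and $\Theta(0,t)=-t^2/2$. Hence $\partial_t^4\Theta=O(|\alpha|)$ there. With $Z$ standard normal, the derivative of the third cumulant of $\eta_\alpha$ at $\alpha=0$ is
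$$-E[Z_-^2(Z^3-3Z)]=2/\sqrt{2\pi}>0 .$$
By Taylor's formula, there are $\alpha_0,t_0\in(0,1)$ such that, for $0\le\alpha\le\alpha_0$ and $0\le t\le t_0$,
$$|\mathrm{Var}\,\eta_\alpha-1|\le\min(C\alpha,\tfrac12),\qquad|\Theta(\alpha,t)|\le t^2,\qquad-\mathrm{Im}\,\Theta(\alpha,t)\ge c\alpha t^3.\tag{4.3}$$

Let $Z_1,\dots,Z_m$ be independent standard normal variables, independent of $\eta_\alpha$, with average $\bar Z$. Put $\xi_i=Z_i-\bar Z+m^{-1/2}\eta_\alpha$. This vector is exchangeable. Its density relative to the standard Gaussian law is $\omega(\sum_ix_i)$, where $\omega$ is positive and log-concave.

The vector is NA. To see this, split the indices into two nonempty sets, with sums $S$ and $S'$. Given $(S,S')$, the two parts are independent, and each is a fixed Gaussian vector plus its own average in every coordinate. So conditioning reduces the claim to $\mathrm{Cov}(f_1(S),f_2(S'))\le0$ for nondecreasing $f_1,f_2$. Log-concavity gives
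$$\omega(a+b)\omega(a'+b')\le\omega(a+b')\omega(a'+b)\qquad(a<a',\ b<b').$$
Thus the law of $S'$ given $S=a$ decreases with $a$ in likelihood ratio order. Therefore $E[f_2(S')\mid S=a]$ is nonincreasing in $a$, and the claim follows.

Let $\alpha_j=c_0j^{4/3}2^{-j\theta}$, with $c_0>0$ so small that $\alpha_j\le\alpha_0$ for all $j\ge1$. On each interval $(l2^j,(l+1)2^j]$, $l\in\mathbb Z$, place a centered copy of the above vector with $m=2^j$ and $\alpha=\alpha_j$. All copies are independent. This defines sequences $\{\xi^{(j)}_t\}$, and we set
$$e_t=\sum_{j\ge1}j^{-2/3}\xi_t^{(j)}.$$
The moments of $\xi_t^{(j)}$ of any given order are bounded in $j$, and $\sum j^{-4/3}<\infty$. So the series converges in every $L^p$, and the $e_t$ are centered and identically distributed. They are NA, because this property is preserved by independent unions, by nondecreasing functions of disjoint sets, and by limits in distribution ([11] and [4, Chapter 1]).

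The covariance matrix of one copy is the identity plus the matrix with all entries $(\mathrm{Var}\,\eta_\alpha-1)/m$. By (4.3),
$$u(q)\le C\sum_{j:2^j>q}j^{-4/3}\alpha_j\le Cq^{-\theta},\qquad cn\le B_n^2:=\mathrm{Var}\sum_{t=1}^ne_t\le Cn .$$

Let $n_{jl}$ be the number of points of $\{1,\dots,n\}$ in $(l2^j,(l+1)2^j]$. Then
$$\Sigma_n:=B_n^{-1}\sum_{t=1}^ne_t=G+\sum_{j,l}b_{jl}\eta_{jl},\qquad b_{jl}=j^{-2/3}n_{jl}2^{-j/2}/B_n .$$
Here the terms are independent, $G$ is centered Gaussian with variance at most one, and $\eta_{jl}$ is a centered copy of $\eta_{\alpha_j}$. In particular, $\sum b_{jl}^2\le2$.

For $0\le t\le t_0/2$, (4.3) shows that $\log Ee^{\mathrm it\Sigma_n}$ has modulus at most $5t^2/2<1$, and imaginary part at most $-c\beta_nt^3$, where $\beta_n=\sum_{j,l}\alpha_jb_{jl}^3$. Hence $-E\sin(t\Sigma_n)\ge c\beta_nt^3$.

Take a nonzero smooth $\phi\ge0$ with compact support in $(0,t_0/2)$, and put $H(s)=\int\phi(t)\sin(ts)\,dt$. Then $EH(Z)=0$ and $H'$ is integrable, so
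$$c\beta_n\le|EH(\Sigma_n)-EH(Z)|\le\Delta_n\int|H'(s)|\,ds .$$
If $2^j\le n$, at least $n2^{-j-1}$ values of $l$ have $n_{jl}=2^j$. Therefore
$$\beta_n\ge cn^{-1/2}\sum_{1\le j\le\log_2n}j^{-2/3}2^{j(1/2-\theta)},$$
which gives both lower bounds. $\square$

## 5. Proofs of lemmas

We use two known facts. The first is Newman's domination argument [14] (see also [4]), and we include its short proof.

**Lemma 5.1.** *Let $B,B'$ be disjoint, and let $\xi$ be a $1$-Lipschitz function of $X_B$. Let $F,G$ be square integrable functions of $X_{B'}$ such that $G+F$ and $G-F$ are nondecreasing. Then*
$$|\mathrm{Cov}(\xi,F)|\le-E(S_BG).$$
*In particular, $|\mathrm{Cov}(\xi,F)|\le c(B,B')$ if $F$ is $1$-Lipschitz.*

*Proof.* The functions $S_B\pm\xi$ are nondecreasing. Adding $\mathrm{Cov}(S_B+\xi,G+F)\le0$ and $\mathrm{Cov}(S_B-\xi,G-F)\le0$ gives $\mathrm{Cov}(\xi,F)\le-E(S_BG)$. The same holds for $-F$. For the last statement take $G=S_{B'}$. $\square$

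**Lemma 5.2** (Shao [17, Theorem 2]). *For finitely many centered NA variables $\xi_i$ and $p>2$,*
$$E\Big|\sum\xi_i\Big|^p\le C_p\Big\{\sum E|\xi_i|^p+\Big(\sum E\xi_i^2\Big)^{p/2}\Big\}.$$
*Consequently, $EM_B^{2+\delta}\le Cv_B^{1+\delta/2}$ under* (B).

*Proof of Lemma 3.1.* Let $f_z$ be the bounded solution of Stein's equation
$$f_z'(t)-tf_z(t)=\mathbf 1\{t\le z\}-\Phi(z).$$
The function $tf_z(t)$ is increasing [5, Lemma 2.3], with limits $\Phi(z)-1$ at $-\infty$ and $\Phi(z)$ at $+\infty$. Hence $f_z'(t)=\nu((-\infty,t))$ for a signed measure $\nu$ of total variation $2$, and
$$f_z(t)-f_z(0)=\int\{(t-y)_+-(-y)_+\}\,\nu(dy).$$
Write $\kappa=\kappa_{j_0}$ and $\tilde W=W+\kappa\zeta$. Since $E\tilde W=0$, we obtain
$$|P(\tilde W\le z)-\Phi(z)|\le2\sup_y|E[\tilde W(\tilde W-y)_+]-P(\tilde W>y)|.$$
The expression inside the last absolute value equals
$$E[Wf(W)]-Ef'(W)+\kappa E[\zeta\{(\tilde W-y)_+-(W-y)_+\}],$$
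whose last term has modulus at most $\kappa^2/3$. Passing from $\tilde W$ to $W$ costs at most $\kappa/\sqrt{2\pi}$, since $|\tilde W-W|\le\kappa$. Finally, $2\kappa^2/3+\kappa/\sqrt{2\pi}\le\kappa\le\Delta/2$. $\square$

*Proof of Lemma 3.2.* We follow the method of Fuk and Nagaev [8]. The variable $m_I$ is a sum of four terms $|S_B|$, where the sets $B$ partition $I$. So it suffices to show, for $B\subset I$ with $v_B>0$ and for $s=t/4\ge\kappa_j/16$, that
$$P(|S_B|>s)\le\sum_{i\in B}P(|X_i|>\delta s/4)+Cv_B\rho^2s^{-4}.\tag{5.1}$$

Put $\alpha=v_B/s^2$, $\beta=\rho^2/s^2$, $\varepsilon=\alpha\beta$ and $L=\log(1/\varepsilon)$. By (3.5),
$$\alpha\le2^j\beta\le256j^{-4}<1.\tag{5.2}$$
The variables $\hat X_i=\min(X_i,\delta s/4)$ are NA, so the expectation of $\prod_i\exp(L\hat X_i/s)$ is at most the product of the expectations. Considering the cases $LX_i/s\le1$ and $LX_i/s>1$ separately, we find
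$$\exp(L\hat X_i/s)\le1+LX_i/s+(LX_i/s)^2+\varepsilon^{-\delta/4}|LX_i/s|^{2+\delta}.$$
Markov's inequality now gives
$$P\Big(\sum_{i\in B}\hat X_i>s\Big)\le\varepsilon\exp\big\{\alpha L^2+\varepsilon^{-\delta/4}L^{2+\delta}\alpha\beta^{\delta/2}\big\}.$$
The second term in the exponent is bounded, since $\alpha\beta^{\delta/2}\le\varepsilon^{\delta/2}$. The first is at most $2\alpha\log^2\alpha+2^{j+1}\beta\log^2\beta$. This is bounded by (5.2), because $\beta\log^2\beta$ increases on $(0,e^{-2})$. The same argument applies to $-X_i$, and (5.1) follows.

The bounds on $N$ and $\tau$ follow from $t\ge\rho$ and $\sum_ia_i^{2+\delta}\le A_0\rho^\delta$. Finally, by (3.1) and $\kappa_J<2$,
$$\sum_{j=j_0}^J\kappa_j^2\tau_j\le C\int_\rho^\infty\min(t,1)^2N(t)\,dt\le C\sum_i\int_0^\infty t^{1+\delta}P(|X_i|>\delta t/16)\,dt+C\rho\le C\rho^\delta.\qquad\square$$

*Proof of Lemma 3.3.* The function $\xi_0=\chi(W_I/\kappa_j)$ is $\kappa_j^{-1}$-Lipschitz, and $E\xi_0\ge1-2v_I/\kappa_j^2\ge1/2$. Since $|F|\in\mathcal F_I$, (3.4) gives
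$$\tfrac12E(|F|\Pi_I)\le E(\xi_0|F|\Pi_I)+\frac{\lambda_I}{\kappa_j}\le\kappa_jP(|W-y|\le24\kappa_j)+\frac{\lambda_I}{\kappa_j}\le C\kappa_j^2+\frac{\lambda_I}{\kappa_j}.$$
Insert this in $|E(\xi F\Pi_I)|\le|E\xi|\,E(|F|\Pi_I)+L\lambda_I$ to get the first bound. The second is the case $F=\kappa_j\chi((W^I-y)/(11\kappa_j))$. $\square$

*Proof of Lemma 3.4.* We use the convention $\Psi_{I_m}=1$ for $m>J$. For $I\in\mathcal P_j$, $j_0\le j\le J$, define a function of $X_{I^c}$ by
$$G_I=\sum_{r=j+1}^JT_{3\kappa_r}(S_{K_r})\,\Psi_{I_{r^*}}+S_{I_J^c}.\tag{5.3}$$

*Step 1: for every $F\in\mathcal F_I$, both functions $4G_I\pm F\Pi_I$ are nondecreasing.* They are Lipschitz, so it suffices to examine the derivative $\partial_k$ almost everywhere on each line in the direction of a coordinate $k\notin I$.

Let $k\in K_r$ with $j<r\le J$, and consider the closed set
$$\Omega=\{M_{K_r}\le2\kappa_r,\ |W^{I_r}-y|\le29\kappa_r\}.$$
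By (3.6), the functions $F\Pi_I$ and $\Psi_{I_m}$, $j\le m<r$, vanish outside $\Omega$. Each contains the factor $\Pi_{I_r}$, which does not depend on the coordinate $k$. Hence
$$|\partial_k(F\Pi_I)|\le2\,\Pi_{I_r}\mathbf 1_\Omega,\qquad|\partial_k\Psi_{I_m}|\le2\kappa_m^{-1}\Pi_{I_r}\mathbf 1_\Omega .\tag{5.4}$$
For $m\ge r$ we have $\partial_k\Psi_{I_m}=0$.

The term with index $r$ in (5.3) thus has a nonnegative derivative, which equals $\Psi_{I_{r^*}}$ on $\Omega$. We claim that $\Psi_{I_{r^*}}\ge\Pi_{I_r}$ on $\Omega$. This is clear if $r^*>J$ or $\Pi_{I_r}=0$. Otherwise (3.6) gives
$$|W^{I_{r^*}}-y|\le29\kappa_r+7\kappa_{r^*}\le11\kappa_{r^*},$$
so $\Psi_{I_{r^*}}=\Pi_{I_{r^*}}\ge\Pi_{I_r}$. Using (5.4) for the other terms, and $\kappa_s/\kappa_{s^*}\le s^{-9}$, we get
$$\partial_kG_I\ge\Big(1-6\sum_{s>j}\frac{\kappa_s}{\kappa_{s^*}}\Big)\Pi_{I_r}\mathbf 1_\Omega\ge\tfrac12\Pi_{I_r}\mathbf 1_\Omega\ge\tfrac14|\partial_k(F\Pi_I)|.$$

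If $k\notin I_J$, no factor $\Pi$ depends on the coordinate $k$. Then $|\partial_k(F\Pi_I)|\le1$, while $\partial_kG_I\ge1-3\sum_{s>j}s^{-9}\ge1/2$. This completes Step 1.

*Step 2: summation over blocks.* By Step 1 and Lemma 5.1, $\lambda_I\le-4E(S_IG_I)$. In particular, $\Lambda$ is finite. The term with index $r$ in (5.3) depends on $I$ only through $H=I_{r-1}$, and the sums $S_I$ with $I\subset H$ add up to $S_H$. Therefore
$$\Lambda_j\le4\sum_{r=j+1}^J\mu_r+4\Gamma_{J+1},\qquad\mu_r=-\sum_{H\in\mathcal P_{r-1}}E\big[S_HT_{3\kappa_r}(S_{\bar H})\Psi_{H_{r^*}}\big].\tag{5.5}$$

*Step 3: estimation of $\mu_r$.* If $r^*>J$, then $\kappa_{r^*}\ge1$, and Lemma 5.1 gives $\mu_r\le\Gamma_r$.

Let $r^*\le J$. Put $b=r^6\kappa_r$ and
$$\xi_H=-T_b(S_H)T_{3\kappa_r}(S_{\bar H})+3\kappa_r(|S_H|-b)_+ .$$
Then
$$0\le\xi_H+S_HT_{3\kappa_r}(S_{\bar H})\le6\kappa_r(|S_H|-b)_+.\tag{5.6}$$
For $Q\in\mathcal P_{r^*}$, let $\xi^Q$ be the sum of $\xi_H$ over the blocks $H\in\mathcal P_{r-1}$ inside $Q$. It is a function of $X_Q$, and (5.6) shows that $\mu_r\le\sum_QE(\xi^Q\Psi_Q)$.

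A coordinate in $H$ occurs only in $\xi_H$ and $\xi_{\bar H}$. So $\xi^Q$ has Lipschitz constant at most $6\kappa_r+b\le7r^{-3}\kappa_{r^*}$. By (5.6) and Lemma 5.1,
$$|E\xi_H|\le c(H,\bar H)+6\kappa_rE(|S_H|-b)_+.\tag{5.7}$$
Here $c(H,\bar H)=-E(S_HS_{\bar H})\le v_H+v_{\bar H}$ and $\kappa_rE(|S_H|-b)_+\le v_H$. Thus $|E\xi^Q|\le Cv_Q\le Cr^{-4}\kappa_{r^*}^2$, and Lemma 3.3 applies with $L=Cr^{-3}\kappa_{r^*}$. Together with (5.7) and Lemma 3.2, it yields
$$\mu_r\le C\kappa_{r^*}\Gamma_r+C\kappa_{r^*}\kappa_r\tau(b)+Cr^{-3}\Lambda_{r^*}.$$
Since $\kappa_{r^*}<2$,
$$\kappa_{r^*}\kappa_r\tau(b)\le C\rho^\delta\kappa_{r^*}^\delta\kappa_rb^{-1-\delta}\le C\rho^\delta r^{3\delta-6}\le C\rho^\delta r^{-3}.$$

In both cases, then,
$$\mu_r\le C\min(1,\kappa_{r^*})\Gamma_r+Cr^{-3}(\rho^\delta+\Lambda).$$
When (5.5) is summed over $j$, the index $r$ occurs $r-j_0$ times. Hence $\Lambda\le C\Gamma+Cj_*^{-1}(\rho^\delta+\Lambda)$, and the lemma follows for large $j_*$. $\square$

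*Proof of Lemma 3.5.* Split the event $\{m_I>\kappa_j/2\}$ into the events $\{\kappa_r/2<m_I\le\kappa_{r+1}/2\}$, $j\le r<J$, and $\{m_I>\kappa_J/2\}$. The last one contributes at most $2\kappa_j\tau_J\le2\kappa_j\kappa_J\tau_J$ to $\mathcal T_j$.

On the event with index $r<J$ we have $m_I\le\kappa_r$ and $m_I\le2(m_I-\kappa_r/4)_+$. If also $|W^I-y|\le3m_I$ and $\Pi_I>0$, then (3.6) gives $|W^{I_r}-y|\le10\kappa_r$, so that $\Pi_I\le\Psi_{I_r}$. The contribution of this event is therefore at most
$$2\kappa_j\sum_{Q\in\mathcal P_r}E(\xi^Q\Psi_Q),\qquad\text{where now}\quad\xi^Q=\sum_{I\in\mathcal P_j,\,I\subset Q}(m_I-\kappa_r/4)_+ .$$
The function $\xi^Q$ is $1$-Lipschitz, and $E\xi^Q\le\sum_{I\subset Q}Em_I^2/\kappa_r\le4v_Q/\kappa_r\le\kappa_r$. Lemmas 3.2 and 3.3 give
$$\mathcal T_j\le C\kappa_j\sum_{r=j}^J(\kappa_r\tau_r+\Lambda_r/\kappa_r).$$
Sum over $j$, using (3.1) and the last statement of Lemma 3.2. $\square$

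*Proof of Lemma 3.6.* For $I\in\mathcal P_j$ we have $|R_I|\le|W_I|$ and $|\tilde R_I|\le1$. Both vanish when $|W^I-y|>\kappa_j+|W_I|$. Consequently,
$$\kappa_j|R_I|+\kappa_j^2|\tilde R_I|\le3\kappa_jm_I\mathbf 1\{|W^I-y|\le3m_I\}\qquad\text{if }m_I>\kappa_j/2.\tag{5.8}$$

We first prove (3.7). For $I\in\mathcal P_J$ we have $\Pi_I=1$ and
$$ED_I=E[z_I\{f(W)-f(W^I)\}]-\mathrm{Cov}(z_IW_I,p_J(W^I))-\gamma_IEf'(W).$$
The function $z_IW_I$ is $2\kappa_J$-Lipschitz. By Lemma 5.1, the covariance above and $E[W_If(W^I)]$ are both at most $c(I,I^c)$ in modulus. Replacing $z_I$ by $W_I$ in the first term, or $\gamma_I$ by $EW_I^2$ in the last, costs at most $E[W_I^2\mathbf 1\{|W_I|>\kappa_J\}]$. By Lemma 3.2, these errors add up to at most $C\rho^\delta$. Since $|\sum_IEW_I^2-1|\le\Gamma_{J+1}$, (3.7) follows.

Next we prove (3.8). Let $I\in\mathcal P_j$, and let $H$ run over its two halves. Put $\chi_H=\chi(M_{\bar H}/\kappa_j)$, so that $\Pi_H=\chi_H\Pi_I$. Note that $W^H=W^I+W_{\bar H}$, and define two functions of $X_{H^c}$:
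$$F_H=f(W^H)-f(W^I)-W_{\bar H}p_j(W^I),\qquad\tilde F_H=p_{j-1}(W^H)-p_j(W^I).$$
Then $R_I=R_H+F_H+W_H\tilde F_H$ and $\tilde R_I=\tilde R_H-\tilde F_H$. This gives the identity
$$D_I\Pi_I-\sum_HD_H\Pi_H=\sum_H\{z_HF_H+(z_HW_H-\gamma_H)\tilde F_H\}\Pi_H+Z_I\Pi_I,\tag{5.9}$$
where $d_I=\gamma_I-\sum_H\gamma_H$ and
$$Z_I=\sum_H(1-\chi_H)(z_HR_I+\gamma_H\tilde R_I)+\Big(z_I-\sum_Hz_H\Big)R_I+d_I\tilde R_I .$$

In (5.9) we may multiply $F_H$ and $\tilde F_H$ by $\chi(W_{\bar H}/(2\kappa_j))$, which equals one when $\Pi_H>0$. After this multiplication, $F_H$ and $\kappa_j\tilde F_H$ are $3$-Lipschitz, are bounded by $4\kappa_j$, and vanish when $|W^H-y|>9\kappa_j$. By (3.1), each is $8$ times a member of $\mathcal F_H$.

The function $(z_HW_H-\gamma_H)/\kappa_j$ is $2$-Lipschitz with mean zero. The function $z_H$ is $1$-Lipschitz and bounded by $\kappa_{j-1}$, and
$$|Ez_H|\le E(|W_H|-\kappa_{j-1})_+\le E(m_I-\kappa_j/4)_+.\tag{5.10}$$
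By Lemmas 3.2 and 3.3, the sum on the right of (5.9) contributes at most $C(\kappa_j^2\tau_j+\Lambda_{j-1})$ to $|\mathcal D_j-\mathcal D_{j-1}|$.

It remains to treat $Z_I$. By (3.5), the numbers $\gamma_H$ and $|d_I|$ are at most $\kappa_j^2$. So, by (5.8), the events $\{m_I>\kappa_j/2\}$ contribute at most $C\mathcal T_j$ to $\sum_IE(|Z_I|\Pi_I)$. If $m_I\le\kappa_j/2$, then $\chi_H=1$ and no truncation is active. In that case $Z_I=d_I\tilde R_I$ and $|Z_I|\Pi_I\le|d_I|\Psi_I$. Lemma 3.3, applied to the constant $|d_I|$ with $L=\kappa_j$, gives
$$\sum_IE(|Z_I|\Pi_I)\le C\mathcal T_j+C\kappa_j\sum_I|d_I|+C\Lambda_j .$$

The variable $z_IW_I-z_HW_H-z_{\bar H}W_{\bar H}-2z_Hz_{\bar H}$ vanishes when $m_I\le\kappa_j/2$, and its modulus never exceeds $4\kappa_jm_I$. Also $|E(z_Hz_{\bar H})|\le c(H,\bar H)+\kappa_j|Ez_H|$ by Lemma 5.1. With (5.10) and Lemma 3.2, we get $\sum_I|d_I|\le\Gamma_j+C\kappa_j\tau_j$. This proves (3.8).

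Finally we prove (3.9). Let $I\in\mathcal P_{j_0}$ and $\kappa=\kappa_{j_0}$. By (5.8), the events $\{m_I>\kappa/2\}$ contribute at most $C\mathcal T_{j_0}$. Since $p_{j_0}=f'$, we have $|R_I|\le W_I^2/\kappa$ and $|\tilde R_I|\le|W_I|/\kappa$. So, on $\{m_I\le\kappa/2\}$,
$$|D_I|\Pi_I\le\xi_I\Psi_I,\qquad\xi_I=(|z_I|^3+\gamma_I|z_I|)/\kappa .$$
The function $\xi_I$ is $4\kappa$-Lipschitz and bounded by $2\kappa^2$. From $|z_I|^3\le\kappa^{1-\delta}|W_I|^{2+\delta}$, Lemma 5.2 and (3.5), we get
$$E\xi_I\le Cv_I(v_I/\kappa^2)^{\delta/2}\le Cj_0^{-2\delta}v_I .$$
Lemma 3.3 now gives $\sum_IE(\xi_I\Psi_I)\le Cj_0^{-2\delta}\kappa+C\Lambda_{j_0}$. Since $\kappa\le\Delta/2$, (3.9) follows. $\square$
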